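# Replica bounds for spin glasses on arbitrary hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a hypergraph can be designed so that its spin glass has a lower mean ground state energy than the one-step replica solution of the random hypergraph with the same connectivity. For the $p$-spin model with independent unbiased $\pm1$ couplings and uniform even connectivity $d>p$, we prove that it cannot: the closed formula of Franz, Leone, Ricci-Tersenghi and Zecchina is a lower bound on every such hypergraph, of any size. With a correction for loops, it bounds the energy per spin of the $\pm J$ Edwards–Anderson model from below by $-1.4697$ on the square lattice and by $-1.8294$ on the cubic lattice. The formula can be approached only by hypergraphs with few short loops, and by none if its stability parameter exceeds one. For large enough Parisi parameter, the underlying bound on the exponential moment of the energy is asymptotically exact on locally tree-like expanders.

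---

Mean-field theory solves a disordered model on a graph chosen for convenience, complete or random, while the systems of interest often live on lattices or on networks built for a purpose. It is therefore useful to know when a mean-field solution says something rigorous about graphs for which it was not derived.

Diluted spin glasses [1] are a natural place to look, since their connectivity can be matched to that of a lattice. For the $p$-spin model on random hypergraphs of uniform connectivity, Franz, Leone, Ricci-Tersenghi and Zecchina [2] solved the one-step replica symmetry breaking (1RSB) equations with the factorized Ansatz of [3]. For even connectivity no cavity field vanishes in their solution, and the ground state (GS) energy takes a closed form. The Ansatz is motivated by the equivalence of the sites, a property that these hypergraphs share with lattices. This raises a question that seems not to have been asked: with random couplings and fixed connectivity, can one choose the hypergraph so as to go below that energy?

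The known replica bounds do not answer it. Guerra's interpolation [4], in its diluted versions [5], averages over the hypergraph and uses a convexity property available for even $p$. The recent proof of the Mézard–Parisi formula [6] also concerns random hypergraphs. Deterministic graphs have been compared with mean-field theory for Kac interactions [7] and, up to errors that vanish at large degree, for vertex-transitive graphs [8].

At fixed small connectivity, the bounds known to us are of two kinds. The first counts configurations as in the random energy model [9]. Kudekar and Urbanke refined this count for an arbitrary hypergraph, in the language of lossy compression [10], and theirs is the closest earlier result. The second cuts a lattice into cells [11]. For the $\pm J$ Edwards–Anderson model, the better of the two gives $-3/2$ per spin in two dimensions and about $-1.956$ in three.

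In this Letter we show that the answer to the question is no. We split each interaction into independent random fields, an operation that obeys an inequality at every temperature and reproduces the formula of [2] at zero temperature. We then study what the splitting loses. Disjoint loops each give an explicit correction. Beyond the instability found by Montanari and Ricci-Tersenghi [12], the loss is extensive on every hypergraph. For large Parisi parameter it is subextensive on tree-like expanders. We do not prove that the GS bound is attained in the stable regime, as predicted for random hypergraphs in [2,12].

Our hypergraphs have $N$ sites and $M$ plaquettes. A plaquette $a$ is a nonempty set of sites, the same set may occur more than once, and a plaquette with one site is called a field. The Hamiltonian is
$$H=-\sum_a J_aS_a,\qquad S_a=\prod_{i\in a}S_i,\qquad S_i=\pm1 .$$
We write $Z=\sum_S e^{-\beta H}$ and $E_0=\min_S H$. The average $\mathbb E$ is over the couplings only.

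**Theorem 1.** *Let the $J_a$ be independent and symmetric, with finite exponential moments, and put $h_i=\sum_{a\ni i}J_a$. For every hypergraph, $\beta>0$ and $0<m\le1$,*
$$\mathbb E Z^m\le\frac{\prod_i\mathbb E(2\cosh\beta h_i)^m}{\prod_a(\mathbb E e^{m\beta J_a})^{|a|-1}} .\tag{1}$$
*Consequently, for every $y>0$,*
$$\mathbb E e^{-yE_0}\le\frac{\prod_i\mathbb E e^{y|h_i|}}{\prod_a(\mathbb E e^{yJ_a})^{|a|-1}} .\tag{2}$$

*Proof.* Let $W\ge0$ be any weight on configurations, let $f,g$ be functions with values $\pm1$, and let $J,J',J''$ be independent copies of a coupling. We claim that
$$\mathbb E e^{m\beta J}\;\mathbb E\Big(\sum_S We^{\beta Jfg}\Big)^m\le\mathbb E\Big(\sum_S We^{\beta J'f+\beta J''g}\Big)^m .\tag{3}$$
Normalize $W$ to a probability and let $\pi$ be the mass of $\{fg=1\}$. The left side depends on $W$ only through $\pi$, and the right side is concave in $W$. If $0<\pi<1$, then $W$ is a mixture of measures $\pi\delta_S+(1-\pi)\delta_{S'}$ with $fg(S)=1$ and $fg(S')=-1$, so it suffices to treat these.

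Exactly one of $f,g$ differs between $S$ and $S'$. The other factors out of the sum and gives $\mathbb Ee^{m\beta J}$. The one that differs gives $\mathbb E(\pi e^{\beta J}+(1-\pi)e^{-\beta J})^m$, by symmetry of $J$. Thus (3) is an equality on these measures. If $\pi$ is $0$ or $1$, use point masses, for which both sides equal $(\mathbb Ee^{m\beta J})^2$.

Conditionally on the other couplings, (3) lets us *split* a plaquette into two disjoint parts with independent couplings. After $|a|-1$ such steps on each plaquette, only fields remain. The partition function is then a product of independent factors distributed as $2\cosh\beta h_i$, which proves (1). For (2), put $m=y/\beta$, use $e^{-yE_0}\le Z^m$ and $(2\cosh\beta h)^m\le2^me^{y|h|}$, and let $\beta\to\infty$. ∎

The reduction to two configurations is the idea behind the contraction principle for Rademacher averages [13], used here for fractional moments. For Gaussian couplings, (3) also follows from the Slepian–Kahane comparison. By Jensen's inequality, (1) bounds the quenched free energy at every temperature.

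From now on $J_a=\pm1$ with equal probability. We fix $p\ge2$ and an even $d>p$, and call $G$ *regular* if each plaquette has $p$ sites and each site lies in $d$ plaquettes. Let $X_n$ be a sum of $n$ independent random signs. The right side of (2) is $e^{N\Phi(y)}$, where
$$\Phi(y)=\ln\mathbb Ee^{y|X_d|}-\frac{d(p-1)}{p}\ln\cosh y .\tag{4}$$
Since $X_{d-1}$ never vanishes,
$$\mathbb Ee^{y|X_d|}=\cosh y\;\mathbb Ee^{y|X_{d-1}|}.\tag{5}$$
With $g(y,n)=y^{-1}\ln\mathbb Ee^{y|X_n|}$, the function $f_0=-\Phi/y$ therefore equals
$$f_0(y)=\Big(\frac{d(p-1)}p-1\Big)g(y,d)-\frac{d(p-1)}p\,g(y,d-1).\tag{6}$$
For $p=3$ and $d=k+1$, this is exactly the expression of [2].

The maximum $e_*$ of $f_0$ is attained at some $y^*\in(0,\infty)$. Indeed $2f_0'(0)=(\mathbb E|X_d|)^2-d/p>0$, because $(\mathbb E|X_d|)^2/d$ increases along even $d$ from the value $1/2$ at $d=2$. At the other end, $f_0=-d/p+(d/p-1)y^{-1}\ln2+o(1/y)$ tends to its limit from above.

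Define the loss $\Delta(G,y)=N\Phi(y)-\ln\mathbb Ee^{-yE_0}$, which is nonnegative by (2). Jensen's inequality now answers our question. *For every regular $G$,*
$$\frac{\mathbb EE_0}{N}\ge f_0(y)+\frac{\Delta(G,y)}{yN},\qquad\text{and in particular}\qquad\frac{\mathbb EE_0}{N}\ge e_* .\tag{7}$$
By Markov's inequality, the probability of $E_0\le N(e_*-x)$ is at most $e^{-y^*xN}$. Inequality (2) also holds for odd connectivity, but there it does not reproduce the solution of [2], in which some cavity fields vanish.

To study the loss, put $t=\tanh y$ and $\theta=e^{-2y}=(1-t)/(1+t)$. For any hypergraph $K$ with $M_K$ plaquettes, let
$$V(K)=\mathbb E\max_S\prod_{a\in K}(1+tJ_aS_a)=\frac{\mathbb Ee^{-yE_0}}{(\cosh y)^{M_K}} .$$
By (5), an isolated site has the same value $v$ with $d$ fields as with $d-1$ fields. For regular $G$ we have $\Delta=\ln[v^N/V(G)]$.

Two sites are adjacent if they share a plaquette. Let $\partial A$ be the set of plaquettes meeting a set $A$ in an odd number of sites. The *cost* of reversing $A$ in a configuration $\sigma$ is the change in the number of violated plaquettes, namely $\sum_{a\in\partial A}J_a\sigma_a$. It is additive over the connected components of $A$. We shall use three facts.

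(i) Splitting never decreases $V$, even with an extra weight $W\ge0$ inside the maximum. This is (3) for $W^{1/m}$, in the limit $m=y/\beta\to0$.

(ii) Let $W=\theta^c$, with $c$ taking values in $\mathbb Z\cup\{+\infty\}$. Since $\theta(1+t)=1-t$, the average $\mathbb E\max_S W(1+tJS_a)$ equals $\max W$ if $S_a$ is constant on the maximizers of $W$, and $(1+t)\max W$ otherwise. In particular, adding a plaquette never decreases $V$.

(iii) Delete a plaquette $a$ from a hypergraph whose connectivities are all even. In what remains, the cost of $A$ has the parity of $|A\cap a|$. Indeed, $|\partial A|$ has the parity of the sum of the remaining connectivities over $A$.

A loop of length $\ell\ge2$ is a cyclic sequence of $\ell$ distinct sites, in which the consecutive pairs lie in $\ell$ distinct plaquettes. Its effect is governed by
$$\kappa(y)=\frac{e^y\,\mathbb P(X_{d-2}=0)}{\mathbb Ee^{y|X_{d-1}|}} .\tag{8}$$

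**Theorem 2.** *If a regular $G$ contains site-disjoint loops of lengths $\ell_1,\dots,\ell_n$, then*
$$\Delta(G,y)\ge-\sum_{r=1}^n\ln\Big(1-\frac{1-\theta}{2}\,\kappa^{\ell_r}\Big).\tag{9}$$

*Proof.* Split everything into fields except the pairs of consecutive sites on the loops. This leaves isolated sites and rings with $d-2$ fields per site. By (i), it suffices to compute $V$ for a ring $R$ on the sites $1,\dots,\ell$.

Let $K$ be the chain obtained by deleting the bond $(\ell,1)$, and let $K^+$ be $K$ with one more field at each end. By (ii) and (iii), $V(R)=V(K)$. Also $V(K^+)=v^\ell$. Indeed the total field $h$ on its first site is odd, so
$$\max_{S_1}(hS_1+JS_1S_2)=|h|+J\,\mathrm{sign}(h)S_2 .$$
That site thus gives a factor $v$ and passes an independent field to the next one, and we iterate.

To compare $K^+$ with $K$, fix the couplings of $K$ and a GS $\sigma$. By (iii), reversing a set containing one end costs at least $1$, and reversing a set containing both ends costs $0$ or at least $2$. If no set containing both ends has cost $0$, then $\sigma$ stays optimal for all values of the new fields, which contribute an average factor $1$. Otherwise they contribute $\frac12(1+t)^2+\frac12(1-t^2)=1+t$.

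In the second case, each component of the reversed set has cost zero. By (iii), the component containing site $1$ also contains site $\ell$, so $-\sigma$ is a GS. Let $h_i$ be the total field on site $i$ in $K$, which is even, and put $P_j=\sum_{i\le j}h_i\sigma_i$. Reversing $\{1,\dots,j\}$ in $\sigma$ and in $-\sigma$ gives $|P_j|\le1$. Hence all $P_j$ vanish, and so do all $h_i$.

Conversely, if all $h_i$ vanish we are in the second case, and all the bonds of $K$ are satisfied. With $w=\mathbb P(X_{d-2}=0)/(\cosh y)^{d-2}$, we obtain
$$v^\ell-V(R)=t\,w^\ell(1+t)^{\ell-1}.$$
Since $(1+t)w/v=\kappa$ and $t/(1+t)=(1-\theta)/2$, this proves (9). ∎

The degrees are bounded, so a positive density of loops of bounded length contains a positive density of disjoint ones. By (7) and (9), a sequence of regular hypergraphs with $\mathbb EE_0/N\to e_*$ must therefore be locally tree-like.

The table lists lower bounds on $\mathbb EE_0/N$, ours being rounded down. For $p=3$ we use the maxima computed in [2]. For $p=2$, $d=4$ we take $\theta=4/9$, where $f_0=-\ln(189/104)/\ln(3/2)$ and $\kappa=8/21$. For $p=2$, $d=6$ we take $\theta=1/2$, where $f_0=2\log_23-5$ and $\kappa=1/4$. The lattices are tori of even side at least four, which contain $N/4$ disjoint squares.

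| $p$ | $d$ | hypergraph | Refs. [9–11] | Eqs. (7), (9) |
|---|---|---|---|---|
| 3 | 4 | any | $-1.222$ | $-1.2178$ |
| 3 | 6 | any | $-1.560$ | $-1.5442$ |
| 2 | 4 | any | $-1.560$ | $-1.4733$ |
| 2 | 6 | any | $-1.956$ | $-1.8301$ |
| 2 | 4 | square lattice | $-1.5$ | $-1.4697$ |
| 2 | 6 | cubic lattice | $-1.956$ | $-1.8294$ |

Simulations [14] give about $-1.40$ and $-1.79$ for the two lattices, and about $-1.472$ and $-1.826$ for random graphs of connectivity 4 and 6.

We next consider long loops. Paths branch at rate $(p-1)(d-1)$, so (9) suggests looking at the stability parameter
$$\lambda(y)=(p-1)(d-1)\,\kappa(y).$$
For $p=3$, the equation $\lambda=1$ gives $y=\ln3$ at $d=4$ and $y=\frac12\ln5$ at $d=6$. These are the instability points tabulated in [12], whose numerical values indicate that $\lambda(y^*)$ first exceeds one at $d=12$. For random regular MAX-NAE-SAT with long clauses, Bartha, Sun and Zhang proved by a two-step interpolation that the corresponding instability invalidates the 1RSB energy [15]. Here it does so on all hypergraphs at once.

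**Theorem 3.** *If $\lambda(y)>1$, there is $\delta=\delta(p,d,y)>0$ such that $\Delta(G,y)\ge\delta N$ for every regular $G$. In particular, if $\lambda(y^*)>1$, every regular $G$ has $\mathbb EE_0/N\ge e_*+\delta/y^*$.*

The proof needs the cases of equality in (i). Let $B$ be a finite set, and let $c:\{\pm1\}^B\to\mathbb Z\cup\{+\infty\}$ have minimum zero. Using the Hamming distance, put
$$u(J)=\min_S\,[c(S)+\mathrm{dist}(S,J)],$$
so that $\max_S\theta^{c(S)}\prod_j(1+tJ_jS_j)=(1+t)^{|B|}\theta^{u(J)}$. Call $c$ *rigid* if, for some configuration $\sigma$ and some $F\subset B$ with $|F|\le1$,
$$u(J)=\#\{j\notin F:J_j\ne\sigma_j\}.\tag{10}$$
Note that $c\ge u$, and that $c$ vanishes wherever $u$ does.

**Lemma.** *Give configurations the weight $\theta^c$. In each of the following cases, if splitting all plaquettes into fields leaves the averaged maximum unchanged, then $c$ is rigid.*

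*(a) There is a single plaquette, equal to $B$.*

*(b) The set $B$ is partitioned into $d$ nonempty blocks, and each block forms a plaquette with one central spin, on which $c$ does not depend.*

*Proof.* (a) Suppose all minimizers of $c$ have the same product of spins, and let $\sigma$ be one of them. By (ii), the value before splitting is $1$. After splitting, always choosing $\sigma$ already gives $1$. This choice must then be optimal for every $J$, which is (10) with $F$ empty.

Otherwise there are minimizers $\sigma,\sigma'$ at odd distance, and the value before splitting is $1+t$. Let $j$ be a place where they differ. After splitting, choosing the one that agrees with $J_j$ gives $1+t$, so this choice is always optimal. Apply it to the $J$ obtained from $\sigma'$ by reversing spin $j$. We get $\mathrm{dist}(\sigma,\sigma')-1=u(J)\le1$. The distance is odd, hence equal to one, and (10) holds with $F=\{j\}$.

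(b) Choose two blocks and split the other $d-2$ plaquettes first. By (i), splitting the last two gains nothing, whatever the values of the fields already created. Choose the $d-2$ central fields to cancel, and fix the other fields arbitrarily. Absorb the latter into $c$ and minimize over their spins. This gives a function $c'$ on the two blocks whose associated function $u'$ is, up to a constant, the restriction of $u$ to a face of the cube.

Maximizing over the central spin turns the two plaquettes into $1+t$ times a single plaquette on the union of the blocks. In the split system, the two remaining central fields also give $1+t$ on average. Part (a) therefore applies to $c'$, so on that face $u$ has the form (10) up to a constant.

Every two-dimensional face lies in such a face. Hence all mixed second differences of $u$ vanish, and $u$ is affine. Its steps are $\pm1$ in all directions except at most one, where they are zero. Since $\min u=0$, this is (10). ∎

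*Proof of Theorem 3.* We introduce a small density of vanishing cavity fields and compare two partial derivatives, a method borrowed from percolation theory [16]. Below, $C$ denotes positive constants depending only on $p,d,y$.

Independently, delete each plaquette with probability $\varepsilon$, split it into fields with probability $s$, and keep it otherwise, where $s+\varepsilon\le\frac12$. Let $U(s,\varepsilon)$ be the average of $V$ over these choices. By (i) and (ii),
$$V(G)\le U(s,0),\qquad U(s,\varepsilon)\le v^N.\tag{11}$$
Let $\mathbb Q$ be the joint law of the choices and the couplings, reweighted by $\max_S\prod(1+tJ_aS_a)/U$.

Fix a site $i$. Call the $d$ plaquettes of $G$ containing it its *star*, and condition on all choices and couplings outside the star. Let $B$ consist of the pairs $(j,a)$ with $a\ni i$ and $j\in a\setminus\{i\}$, each carrying a copy of $S_j$. Let $c$ be the least number of violated terms outside the star given these spins, shifted to have minimum zero. Set $c=+\infty$ when two copies of a spin disagree.

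Call $i$ *frozen* if $c$ is rigid with $F$ empty, *soft* if it is rigid with $|F|=1$, and *bad* otherwise. Let $N_0,N_1,N_2$ be the respective mean numbers of sites under $\mathbb Q$. The conditional weight of the star lies between $(1-t)^{dp}$ and $(1+t)^{dp}$, so its conditional law is within constant factors of its original law.

Suppose $c$ is rigid. Resetting to $\sigma$ all the spins of $B\setminus F$ lowers $c$ by at least the number of spins changed. Each change adds at most one violation in the star, and none if its plaquette is absent. Thus, for either value of $S_i$, an optimum has $S=\sigma$ on $B\setminus F$. Moreover, a spin of $B\setminus F$ whose plaquette is absent agrees with $\sigma$ in every GS.

For $j\in a$, remove from the system whatever remains of $a$. Put $\zeta_{ja}=1$ if $S_j$ then takes both values among the GS, and $\zeta_{ja}=0$ otherwise. Define
$$I_i=\sum_{a\ni i}\ \sum_{j\in a\setminus\{i\}}\zeta_{ja},\qquad O_i=\sum_{a\ni i}\zeta_{ia},\qquad\text{so that}\qquad\sum_iI_i=(p-1)\sum_iO_i .\tag{12}$$
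By the preceding paragraph, $I_i=0$ at a frozen site and $I_i\le1$ at a soft one. In all cases $I_i\le dp$.

At a soft site, the whole star is kept with conditional probability at least $1-C(s+\varepsilon)$. The plaquette $b$ containing the spin of $F$ can then always be satisfied. The others act on $S_i$ as $d-1$ random signs, reweighted by $e^{y|X_{d-1}|}$. For $a\ne b$, we have $\zeta_{ia}=1$ when the remaining $d-2$ signs cancel, which has probability $\kappa$ by (8). The conditional mean of $O_i$ is therefore at least $(d-1)\kappa[1-C(s+\varepsilon)]$.

At a frozen site, with conditional probability at least $\varepsilon/C$, one plaquette is deleted, the others are kept, and $d-2$ of their signs cancel. Then $O_i\ge1$. Averaging (12) gives
$$N_1+dp\,N_2\ge\lambda\,[1-C(s+\varepsilon)]\,N_1+\varepsilon N_0/C .$$
Fix $s_0\in(0,\frac16]$ with $\lambda(1-3Cs_0)>1$. For $s_0\le s\le2s_0$ and $0\le\varepsilon\le s_0$, using $N=N_0+N_1+N_2$, we obtain
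$$N_1+N_2+\varepsilon N\le CN_2 .\tag{13}$$

Let $U_i(s,\varepsilon)$ be the averaged maximum for the star of $i$ with weight $\theta^c$. It lies between $1$ and $2^{dp}$. Each plaquette belongs to $p$ stars, so for either partial derivative
$$p\,\partial\ln U=\sum_i\mathbb E_{\mathbb Q}\,\partial\ln U_i .$$

By (i), all the terms of $\partial_sU_i$ are nonnegative. Keeping those in which the plaquettes are split one after another, we see that $\partial_sU_i$ is at least $s_0^{d-1}$ times the gain from splitting the whole star. At a bad site this gain is positive by the Lemma. It takes only finitely many values, since replacing $c$ by $\min(c,dp)$ changes none of the maxima. Hence
$$\partial_s\ln U\ge N_2/C .\tag{14}$$

In all cases $|\partial_\varepsilon U_i|\le C$. At a frozen site, each kept or split plaquette acts on $S_i$ as a field, and the fields on $B$ contribute an average factor one. The star then has value $v$ whether no plaquette or exactly one is deleted, so $|\partial_\varepsilon U_i|\le C\varepsilon$. By (13),
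$$|\partial_\varepsilon\ln U|\le C(N_1+N_2+\varepsilon N)\le C'N_2 .\tag{15}$$

For a small enough constant $\gamma\in(0,1]$, Eqs. (13)–(15) give
$$(\partial_s+\gamma\,\partial_\varepsilon)\ln U\ge\varepsilon N/C .$$
Integrating along $\varepsilon=\gamma(s-s_0)$ yields $\ln U(2s_0,\gamma s_0)-\ln U(s_0,0)\ge\delta N$ with $\delta>0$. The theorem follows from (11) and (7). ∎

Finally, we show that the function $\Phi$ cannot be improved at large $y$. Call a regular $G$ an *$\eta$-expander* if $|\partial A|\ge\eta|A|$ for every $A$ when $p$ is odd, and for every $A$ with $|A|\le N/2$ when $p$ is even. Let $\ell_a$ be the length of the shortest loop through $a$, infinite if there is none.

**Theorem 4.** *For $\eta>0$ there is $y_0=y_0(p,d,\eta)$ such that, for $y\ge y_0$ and every regular $\eta$-expander,*
$$\Delta(G,y)\le C\Big(1+\sum_a2^{-\ell_a}\Big),\qquad C=C(p,d,\eta,y).\tag{16}$$
*Consequently, for all $y$ large enough in terms of $p$ and $d$, the supremum of $N^{-1}\ln\mathbb Ee^{-yE_0}$ over regular hypergraphs equals $\Phi(y)$.*

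*Proof.* Let $G_n$ be $G$ with its first $n$ plaquettes split into fields, so that $\Delta=\sum_n\ln[V(G_n)/V(G_{n-1})]$. Let $a$ be the $n$th plaquette, and let $K$ be $G_{n-1}$ without $a$. By (ii) and (iii), $V(G_{n-1})=V(K)$.

Choose a GS $\sigma$ of $K$ uniformly. If every set $A$ has cost at least $|A\cap a|$, then $\sigma$ remains optimal when the $p$ fields are added, and they contribute an average factor one. In any case they contribute at most $2^p$.

Now apply the gauge transformation $J_b\to J_b\sigma_b$ [17]. Let $\mathbb P_t$ make the couplings independent with mean $t$. Let $\omega$ be the inverse of the number of GS if the all-plus configuration is a GS, and zero otherwise. Then $V(K)=2^N\mathbb E_t\omega$, and
$$\frac{V(G_n)}{V(K)}\le1+2^p\,\frac{\mathbb E_t[\omega\mathbf 1_{\mathcal E}]}{\mathbb E_t\omega},\tag{17}$$
where $\mathcal E$ is the event that some $A$ has cost less than $|A\cap a|$. Costs are now the sums $\sum_{b\in\partial_KA}J_b$, with $\partial_K$ the boundary in $K$. They increase with the couplings, and therefore so does $\omega$.

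Suppose that $\omega>0$ and $\mathcal E$ occurs. We may take $A$ connected in $K$. Its cost is nonnegative and has the parity of $|A\cap a|$, so $|A\cap a|\ge2$. Thus $A$ contains the sites of a loop through $a$, and $|A|\ge\ell_a$. Each split plaquette in $\partial_GA$ leaves a field in $A$, so $|\partial_KA|\ge|\partial_GA|-1$. There are two cases.

In the first, $p$ is odd or $|A|\le N/2$. Then $A$ is a connected set meeting $a$, of cost less than $p$, with $|A|\ge\ell_a$ and $|\partial_KA|\ge\eta|A|-1$.

In the second, $p$ is even and $|A|>N/2$. Let $\Lambda$ be the union of the first $n$ plaquettes. Write $A^c=T\cup T'$, where $T$ is the union of the components of $A^c$ in $K$ that meet $\Lambda$. There are no fields on $T'$ and the other plaquettes have even size, so
$$\mathrm{cost}(A)=\mathrm{cost}(T^c)+\mathrm{cost}(T').$$
Hence $T^c$ has cost less than $p$. Expansion gives $|\partial_KT^c|\ge\eta|T|-1$, and counting fields gives $|\partial_KT^c|\ge p(n-1)-d|T|$. Together these imply $|\partial_KT^c|\ge\eta'(n+|T|)-C$ for some $\eta'=\eta'(p,d,\eta)>0$.

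The existence of a set of either kind with cost less than $p$ is a decreasing event. By Harris' inequality [18], increasing and decreasing functions of independent variables are negatively correlated. The quotient of averages in (17) is therefore at most the $\mathbb P_t$-probability of this event.

Since $\mathbb E_te^{-yJ}=1/\cosh y$, a given set $D$ has cost less than $p$ with probability at most $e^{yp}(\cosh y)^{-|\partial_KD|}$. There are at most $2^{|L|+dpr}$ sets of size $r$ all of whose components meet a given set $L$: such a set is determined by testing the sites of $L$ and the neighbours of each member found. For large $y$, the quotient is thus at most
$$C\sum_{r\ge\ell_a}\frac{2^{dpr}}{(\cosh y)^{\eta r}}+C\sum_{r\ge0}\frac{2^{pn+dpr}}{(\cosh y)^{\eta'(n+r)}}\le C'\big(2^{-\ell_a}+2^{-n}\big).$$
Summing over $n$ proves (16).

It remains to exhibit tree-like expanders, which we do by Gallager's counting method [19]. Give each site $d$ half-edges and match them uniformly to the $pM=dN$ places in the plaquettes. A set of $r=xN$ sites occupies a uniform set of $dr$ places.

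Take $\eta\le\frac12$, and consider a uniform choice among the sets of $dr$ places with at most $\eta r$ odd plaquettes. Each place is occupied with probability $x$, and each plaquette is odd with probability at most $\eta x$. The occupation of a plaquette is determined by its parity and $p-1$ of its places. By subadditivity of entropy, there are at most $\exp\{M[(p-1)\mathsf H(x)+\mathsf H(\eta x)]\}$ such sets, where $\mathsf H$ is the binary entropy in natural units.

We have $\binom Nr\le e^{N\mathsf H(x)}$ and $\binom{dN}{dr}\ge e^{dN\mathsf H(x)}/\sqrt{8dr}$. So the mean number of sets $A$ of size $r$ with $|\partial A|\le\eta r$ is at most
$$\sqrt{8dr}\,\exp\{M\mathsf H(\eta x)-(M-N)\mathsf H(x)\}.$$
As $\eta\to0$, the ratio $\mathsf H(\eta x)/\mathsf H(x)$ tends to zero uniformly for $0<x\le1-1/(2p)$. For small $\eta$, the bound in this range is at most $\sqrt{8dr}\,(r/N)^{(d/p-1)r/2}$, whose sum over $r$ tends to zero. Larger sets matter only for odd $p$, and they satisfy $|\partial A|\ge M-d|A^c|\ge M/2$.

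In this random matching, the mean number of loops of each fixed length is bounded, and the probability that no plaquette repeats a site stays away from zero [20]. Hence there are arbitrarily large regular $\eta$-expanders with $\sum_a2^{-\ell_a}=o(N)$. ∎

By the Gärtner–Ellis theorem, on such tree-like expanders the probability of $E_0\le Ne$ is $\exp\{N[\Phi(y)+ye]+o(N)\}$ for $e=-\Phi'(y)$ and $y>y_0$. In this range the negative branch of the 1RSB configurational entropy is an exact large deviation exponent, in line with the cavity interpretation of [21].

In summary, for unbiased $\pm1$ couplings and even connectivity $d>p$, the factorized solution bounds the mean GS energy of every regular hypergraph from below, lattices included. A sequence of hypergraphs can reach this energy only if it is locally tree-like and $\lambda(y^*)\le1$. For large $y$, the same formula gives the best possible exponential rate of $\mathbb Ee^{-yE_0}$. We leave open whether the replica solutions with vanishing cavity fields, or with further steps of symmetry breaking, also bound the energy on every hypergraph.

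---

[1] M. Mézard and G. Parisi, Eur. Phys. J. B **20**, 217 (2001).

[2] S. Franz, M. Leone, F. Ricci-Tersenghi and R. Zecchina, Phys. Rev. Lett. **87**, 127209 (2001).

[3] K. Y. M. Wong and D. Sherrington, J. Phys. A **21**, L459 (1988).

[4] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[5] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); S. Franz, M. Leone and F. L. Toninelli, J. Phys. A **36**, 10967 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[6] D. Panchenko, arXiv:2610.39545.

[7] F. Guerra and F. L. Toninelli, J. Phys. A **36**, 10987 (2003); S. Franz and F. L. Toninelli, Phys. Rev. Lett. **92**, 030602 (2004).

[8] E. Marinari, J.-C. Mourrat and G. Parisi, arXiv:2612.39737, and references therein.

[9] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[10] S. Kudekar and R. Urbanke, arXiv:0804.1697.

[11] W. F. Wreszinski, J. Stat. Phys. **146**, 118 (2012).

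[12] A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B **33**, 339 (2003).

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chap. 4; A. Maurer, in *Algorithmic Learning Theory* (Springer, 2016), p. 3.

[14] R. G. Palmer and J. Adler, Int. J. Mod. Phys. C **10**, 667 (1999); A. K. Hartmann, Europhys. Lett. **40**, 429 (1997); S. Boettcher, Eur. Phys. J. B **31**, 29 (2003).

[15] Z. Bartha, N. Sun and Y. Zhang, arXiv:1904.08891.

[16] M. Aizenman and D. J. Barsky, Commun. Math. Phys. **108**, 489 (1987); M. Aizenman and G. Grimmett, J. Stat. Phys. **63**, 817 (1991).

[17] H. Nishimori, Prog. Theor. Phys. **66**, 1169 (1981).

[18] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[19] R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).

[20] C. Cooper, A. Frieze, M. Molloy and B. Reed, Combin. Probab. Comput. **5**, 1 (1996).

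[21] O. Rivoire, J. Stat. Mech. P07004 (2005).
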